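\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Validity of the frequency-domain stabilizability criterion for non-admissible control operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kunisch, Wang and Yu showed that a Hautus-type inequality characterizes the stabilizability of $y'=Ay+Bu$ in a Hilbert space, for admissible $B$ and several classes of generators $A$. We drop admissibility and ask for which $A$ this criterion remains true. It holds for every $B\in\cL(U;H_{-1})$ if and only if the resolvent of $A$ exists and is bounded on the closed right half-plane outside some disc. The feedback can then be taken bounded. For a quasi-contractive semigroup, it holds for every $B$ of order $\theta\in(0,1)$ if and only if the resonant frequencies of $A$ have uniformly bounded measure in the intervals $[\xi-|\xi|^\theta,\xi+|\xi|^\theta]$. For general semigroups this last condition is necessary but not sufficient. Prescribed decay rates and rapid stabilizability are also treated.
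\end{abstract}

\section{Introduction}

A finite-dimensional linear system is stabilizable exactly when it passes the Hautus test \cite{Hautus}, which examines one frequency at a time. Kunisch, Wang and Yu \cite{KWY} extended this criterion to several classes of infinite-dimensional systems. They assume that the control operator is admissible, which excludes many boundary and pointwise controls. This paper studies the criterion without that assumption. Its validity then depends on a balance between the unboundedness of the control operator and the spacing of the resonant frequencies of the generator.

\subsection{Notation}
Hilbert spaces are complex and separable, and inner products are linear in the first variable. We write $(f\otimes g)h:=\ip{h}{g}f$. The trace and Hilbert--Schmidt norms are $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm HS}$, and $(\mathbf e_k)$ is the standard basis of $\ell^2$. The Lebesgue measure of $E\subset\R$ is $|E|$. A set of reals is $L$-separated if its points have mutual distances at least $L$. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the varying vectors, frequencies and indices.

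\subsection{Control problem}
Let $H$ and $U$ be Hilbert spaces. By $[A,B]$ we mean the system
\[
y'(t)=Ay(t)+Bu(t),\qquad t>0,
\]
subject to two standing assumptions.
\begin{enumerate}
\item[$(A_1)$] $A$ generates a $C_0$-semigroup $S(\cdot)$ on $H$.
\item[$(A_2)$] $B\in\cL(U;H_{-1})$, or equivalently $B^*\in\cL(H_1;U)$. Here $H_1$ is $D(A^*)$ with the graph norm $\|\cdot\|_1$, and $H_{-1}$ is its dual with pivot space $H$.
\end{enumerate}
The extension of $A$ to $\cL(H;H_{-1})$ is denoted by $\widetilde A$. We do \emph{not} assume that $B$ is admissible, that is, that $\int_0^1\|B^*S^*(t)\varphi\|^2dt\lesssim\|\varphi\|^2$ on $H_1$. For $\theta\in[0,1]$, we say that $B$ has \emph{order $\theta$} if
\[
\|B^*\varphi\|\lesssim\|\varphi\|^{1-\theta}\|\varphi\|_1^{\theta}\quad\text{for }\varphi\in H_1.
\]
Order $0$ means that $B$ is bounded, and order $1$ is just $(A_2)$. The semigroup is \emph{quasi-contractive} if $\|S(t)\|\le e^{ct}$ for some $c$ and some equivalent Hilbert norm. Normal semigroups and $C_0$-groups have this property.

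The next two definitions follow \cite[Definitions 1.2, 1.3 and 1.8]{KWY}.

\begin{definition}\label{d:stab}
System $[A,B]$ is \emph{stabilizable with decay rate $\alpha>0$} if there are a $C_0$-semigroup $S_\dag(\cdot)$ on $H$, with generator $A_\dag$, and a feedback $K_\dag\in\cL(D(A_\dag);U)$ such that, for $t\ge0$ and $x\in D(A_\dag)$,
\[
\|S_\dag(t)\|\lesssim e^{-\alpha t},\qquad A_\dag x=\widetilde Ax+BK_\dag x,\qquad
\|K_\dag S_\dag(\cdot)x\|_{L^2(\R^+;U)}\lesssim\|x\|.
\]
For $\beta\ge0$, it is \emph{$\beta$-stabilizable} if this holds for some $\alpha>\beta$. It is \emph{stabilizable} if it is $0$-stabilizable, and \emph{rapidly stabilizable} if it is $\beta$-stabilizable for all $\beta$.
\end{definition}

\begin{definition}
For $\beta\ge0$, the pair $(A^*,B^*)$ satisfies (HESI)$_\beta$ if
\begin{equation}\label{e:H}
\|\varphi\|\lesssim\|(\lambda-A^*)\varphi\|+\|B^*\varphi\|\quad\text{for }\Re\lambda\ge-\beta,\ \varphi\in H_1.
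\end{equation}
It satisfies (HESI) if this holds for every $\beta$, with a constant that may depend on $\beta$.
\end{definition}

\begin{remark}\label{r:shift}
We record two elementary facts.
\begin{enumerate}
\item[(i)] By the triangle inequality, \eqref{e:H} survives a small increase of $\beta$. Thus (HESI)$_0$ is equivalent to ``(HESI)$_\beta$ for some $\beta>0$'', the condition used in \cite{KWY}.
\item[(ii)] In Definition \ref{d:stab}, summation over unit time intervals gives $\|e^{\gamma\cdot}K_\dag S_\dag(\cdot)x\|_{L^2}\lesssim\|x\|$ for every $\gamma<\alpha$. Hence $[A,B]$ is $\beta$-stabilizable if and only if $[A+\beta,B]$ is stabilizable.
\end{enumerate}
\end{remark}

\subsection{Motivation and novelty}
{\bf Motivation.} The first main theorem of Kunisch, Wang and Yu \cite[Theorem 1.10]{KWY} has three hypotheses: $B$ is admissible, $A$ is normal, and $\sigma(A)$ meets every right half-plane in a bounded set. It concludes that stabilizability is equivalent to (HESI)$_0$, and rapid stabilizability to (HESI). Their Theorem 1.12 gives the first equivalence, again for admissible $B$, for bounded semigroups and for semigroups with a suitable spectral splitting.

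Both sides of these equivalences make sense without admissibility. We therefore consider the following property of a generator $A$.
\begin{quote}
$\mathcal C(\theta,\beta)$: for every $U$ and every $B$ of order $\theta$, system $[A,B]$ is $\beta$-stabilizable if and only if $(A^*,B^*)$ satisfies (HESI)$_\beta$.
\end{quote}

\noindent{\bf Novelty.} We characterize $\mathcal C(1,\beta)$ for all generators. This removes both normality and admissibility from \cite[Theorem 1.10]{KWY}, and replaces its spectral hypothesis by a resolvent condition that is also necessary. For $0<\theta<1$ we characterize $\mathcal C(\theta,\beta)$ for quasi-contractive semigroups. For example, the criterion holds for the Schr\"odinger group on a sphere exactly up to order $1/2$, while on the square two-dimensional torus it fails at every positive order.

\subsection{Main results}

\begin{definition}
For $\beta\ge0$ and $\varepsilon>0$, the set of \emph{resonant frequencies} is the open set
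\[
E_{\varepsilon}^\beta:=\big\{\Im\lambda:\ \Re\lambda\ge-\beta,\ \|(\lambda-A^*)\varphi\|<\varepsilon\|\varphi\|\text{ for some }\varphi\in H_1\big\}.
\]
For $\theta\in[0,1]$, we call $A$ \emph{$(\theta,\beta)$-sparse} if, for some $\varepsilon>0$,
\begin{equation}\label{e:sparse}
\sup_{\xi\in\R}\big|E^\beta_\varepsilon\cap[\xi-|\xi|^\theta,\xi+|\xi|^\theta]\big|<\infty .
\end{equation}
\end{definition}

The first theorem allows every semigroup and every control operator satisfying $(A_2)$.

\begin{theorem}\label{t:1}
Assume $(A_1)$ and let $\beta\ge0$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] For some $r>0$, the resolvent of $A$ exists and is uniformly bounded on $\{\lambda:\Re\lambda\ge-\beta,\ |\lambda|\ge r\}$.
\item[(ii)] $A$ is $(1,\beta)$-sparse.
\item[(iii)] $A$ has property $\mathcal C(1,\beta)$.
\end{enumerate}
When they hold, every $\beta$-stabilizable system $[A,B]$ is $\beta$-stabilizable by a feedback in $\cL(H;U)$.
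\end{theorem}

\begin{remark}
Condition (i) compares with the hypotheses of \cite{KWY} as follows.
\begin{enumerate}
\item[(i)] For normal $A$, it holds for all $\beta$ exactly when $\sigma(A)$ meets every right half-plane in a bounded set.
\item[(ii)] It holds for all $\beta$ if $S(\cdot)$ is analytic. It holds for $\beta=0$ under assumption (b) of \cite[Theorem 1.12]{KWY}, where $A^*$ is the direct sum of a bounded operator and an exponentially stable generator.
\end{enumerate}
\end{remark}

The second theorem allows resonances at arbitrarily high frequencies.

\begin{theorem}\label{t:2}
Assume $(A_1)$ with $S(\cdot)$ quasi-contractive, and let $0<\theta<1$ and $\beta\ge0$. Then $A$ has property $\mathcal C(\theta,\beta)$ if and only if it is $(\theta,\beta)$-sparse.
\end{theorem}

\begin{remark}
Two notes on the scope of this theorem are in order.
\begin{enumerate}
\item[(i)] For $\theta=0$ both properties hold for every generator; see Lemma \ref{l:nec} and Proposition \ref{p:cost}.
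\item[(ii)] Quasi-contractivity cannot be omitted from the ``if'' part; see Proposition \ref{p:app}. For $0<\theta<1$ we do not characterize $\mathcal C(\theta,\beta)$ outside the quasi-contractive class.
\end{enumerate}
\end{remark}

The last theorem gives the necessity of sparseness for every semigroup, in a strong form.

\begin{theorem}\label{t:3}
Assume $(A_1)$, and let $0<\theta\le1$ and $\beta\ge0$. If $A$ is not $(\theta,\beta)$-sparse, there is an operator $B$ of order $\theta$, with $U=H\times\ell^2$, such that
\begin{equation}\label{e:allC}
\|\varphi\|\le\|(\lambda-A^*)\varphi\|+4\|B^*\varphi\|\quad\text{for all }\lambda\in\C,\ \varphi\in H_1,
\end{equation}
but $[A,B]$ is not $\beta$-stabilizable.
\end{theorem}

Since \eqref{e:allC} implies (HESI), the three theorems have the following consequence.

\begin{corollary}\label{c:rapid}
Let $\theta=1$, or let $0<\theta<1$ and $S(\cdot)$ be quasi-contractive. Rapid stabilizability is equivalent to {\rm(HESI)} for every $U$ and every $B$ of order $\theta$ if and only if $A$ is $(\theta,\beta)$-sparse for every $\beta\ge0$.
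\end{corollary}

\subsection{Related works}
\begin{itemize}
\item The closest work is \cite{KWY}. Earlier frequency-domain results include the test of Zhou and Yamamoto \cite{ZY} for skew-adjoint $A$ and bounded $B$, and the necessary condition of Weiss and Rebarber \cite{WR} for admissible $B$. Time-domain criteria for bounded or admissible $B$ are given in \cite{TWX,LWXY}.

\item Badra and Takahashi \cite{BT} apply the Fattorini test to parabolic systems with discrete spectrum and unbounded $B$. Hayat and Loko \cite{HL} give sufficient conditions for rapid stabilization with non-admissible $B$ when $A$ has a Riesz basis of eigenvectors. Their notion of stabilization does not require an $L^2$ bound on the control. We compare one of their results with ours in Section \ref{s:disp}.

\item Several of our tools are borrowed. Combining a resolvent estimate with a time cut-off is a method of Burq and Zworski \cite{BZ} and Miller \cite{Miller}, also used in \cite{KWY}. Feedbacks built from a dual Lyapunov equation or inequality appear in \cite{Boyd,Komornik,MWY}, and the extension of a Cayley transform is due to Phillips \cite{Phillips}. Lifting $B$ by a resolvent is classical in boundary control \cite{Fattorini}. Our auxiliary systems, one for each resonant frequency, are in the spirit of the internal model principle. The use of a conditional basis in the Appendix follows \cite{BC}.
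\end{itemize}

\subsection{Plan of this paper}
Section 2 contains auxiliary criteria, and Section 3 the proofs of the main theorems. Section 4 treats fractional heat and dispersive equations. The Appendix gives a counterexample outside the quasi-contractive class.

\section{Auxiliary criteria on the stabilization}

In Sections 2 and 3 we fix $\omega\ge4$ so large that
\[
\|S(t)\|\le Me^{\omega t/2}\quad(t\ge0),\qquad \|(\lambda-A^*)^{-1}\|\le1\quad(\Re\lambda\ge\omega-1).
\]
Order, sparseness, (HESI)$_\beta$ and stabilizability are invariant under similarity. So we may take $M=1$ whenever $S(\cdot)$ is assumed quasi-contractive.

A pair $(y,u)\in L^2_{\rm loc}([0,\infty);H\times U)$ is a \emph{trajectory from $x\in H$} if, for each $\varphi\in H_1$ and almost every $t$,
\[
\ip{y(t)}{\varphi}=\ip{x}{\varphi}+\int_0^t\big(\ip{y(s)}{A^*\varphi}+\ip{u(s)}{B^*\varphi}\big)ds .
\]
Then $y$ agrees almost everywhere with the mild solution in $H_{-1}$. Without admissibility it need not be continuous in $H$, so we single out the following property.

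\begin{definition}
System $[A,B]$ has \emph{property {\rm(L)}} if there are $\alpha>0$, a strongly continuous $Y:[0,\infty)\to\cL(H)$ with $\|Y(t)\|\lesssim e^{-\alpha t}$, and $F\in\cL(H;L^2(\R^+;U))$ such that $(Y(\cdot)x,e^{-\alpha\cdot}Fx)$ is a trajectory from $x$ for every $x\in H$.
\end{definition}

\begin{lemma}\label{l:nec}
A stabilizable system has property {\rm(L)}. If {\rm(L)} holds, the following statements are true.
\begin{enumerate}
\item[(i)] Let $\varphi(\cdot)$ be a $C^1$ function from $[0,\infty)$ to a finite-dimensional subspace of $H_1$, bounded together with its derivative. Then
\begin{equation}\label{e:dual}
\varphi(0)=-\int_0^\infty Y(t)^*\big(\varphi'(t)+A^*\varphi(t)\big)dt-F^*\big(e^{-\alpha\cdot}B^*\varphi(\cdot)\big).
\end{equation}
\item[(ii)] The operators $Z(\lambda):=\int_0^\infty e^{-\lambda t}Y(t)^*dt$ are uniformly bounded for $\Re\lambda\ge0$, and
\begin{equation}\label{e:Z}
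\|\varphi\|\le\|Z(\lambda)(\lambda-A^*)\varphi\|+C\|B^*\varphi\|\quad\text{for }\Re\lambda\ge0,\ \varphi\in H_1.
\end{equation}
In particular, {\rm(HESI)}$_0$ holds.
\item[(iii)] Uniformly over all families $(\lambda_n)$ with $0\le\Re\lambda_n\le\omega$ and $1$-separated imaginary parts, $\sum_n\|Z(\lambda_n)f\|^2\lesssim\|f\|^2$ for $f\in H$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a stabilizable system, take $Y=S_\dag$ and $Fx=e^{\alpha\cdot}K_\dag S_\dag(\cdot)x$, with $\alpha$ smaller than the decay rate. By Remark \ref{r:shift}(ii), $F$ extends boundedly to $H$, and (L) follows by density.

For (i), integrate the derivative of $\ip{Y(t)x}{\varphi(t)}$ over $\R^+$. For (ii), apply (i) to $e^{-\lambda t}\varphi$.

For (iii), the function $Z(\cdot)f$ is holomorphic on $\Re\lambda>-\alpha$. By Plancherel's theorem, the area integral of $\|Z(\cdot)f\|^2$ over the strip $-\alpha/2\le\Re\lambda\le\omega+1$ is $\lesssim\|f\|^2$. Now use the sub-mean value inequality on the disjoint discs of radius $\min\{\alpha,1\}/2$ centered at the $\lambda_n$.
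\end{proof}

The main theorems use the next result only for bounded control operators. Its proof is the same in general.

\begin{proposition}\label{p:cost}
If {\rm(HESI)}$_0$ holds, then from each $x\in H$ there is a trajectory in $L^2(\R^+;H\times U)$. If moreover $B$ is admissible, then $[A,B]$ is stabilizable. If $B$ is bounded, the feedback can be taken bounded.
\end{proposition}

\begin{proof}
Write $P:=-\partial_t-A^*$.

\emph{Step 1. Linear weights.} Let $z:\R\to H_1$ be continuous, compactly supported and piecewise $C^1$ in $H$. The transform $z\mapsto\int e^{\lambda t}z(t)dt$ turns $P$ into $\lambda-A^*$. On the line $\Re\lambda=\sigma$, use \eqref{e:H} if $0\le\sigma<\omega$ and the resolvent bound if $\sigma=\omega$. Plancherel's theorem gives $C_0$ such that
\begin{equation}\label{e:lin}
\int_\R e^{2\sigma t}\|z\|^2dt\le C_0\int_\R e^{2\sigma t}\big(\|Pz\|^2+\mathbf 1_{\sigma<\omega}\|B^*z\|^2\big)dt\quad\text{for }\sigma\in[0,\omega].
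\end{equation}

\emph{Step 2. A slowly bending weight.} For $L\ge1$, define $p$ by $p(0)=0$ and
\[
p'(t)=\omega\quad(t\le L),\qquad p'(t)=\max\{\omega-L^{-2}(t-L),0\}\quad(t\ge L).
\]
Then $p$ is bounded on $\R^+$, and $|p(t)-p(s)-p'(s)(t-s)|\le1/2$ when $|t-s|\le L$. Fix a real $\chi\in C_c^\infty(-1,1)$ with $\int\chi^2=1$, and put $\chi_s(t):=L^{-1/2}\chi((t-s)/L)$.

Let $\varphi\in C^1_c([0,\infty);H_1)$, and extend it by $\varphi(t):=S^*(-t)\varphi(0)$ for $t<0$. Then $P\varphi=0$ on $\R^-$ and $e^p\varphi\in L^2(\R;H)$. Applying \eqref{e:lin} to $\chi_s\varphi$ with $\sigma=p'(s)$, we get
\[
\int e^{2p}\chi_s^2\|\varphi\|^2\le e^2C_0\int e^{2p}\big(2\chi_s^2\|P\varphi\|^2+2(\chi_s')^2\|\varphi\|^2+\mathbf 1_{s>L}\chi_s^2\|B^*\varphi\|^2\big).
\]
For $s>L$, the function $\chi_s$ is supported in $\R^+$. Also $\int\chi_s^2ds=1$ and $\int(\chi_s')^2ds=L^{-2}\|\chi'\|_{L^2}^2$. Integrate in $s$, and fix $L$ so large that the middle term is absorbed. This yields
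\[
\int_0^\infty\|\varphi\|^2dt\lesssim\int_0^\infty\big(\|P\varphi\|^2+\|B^*\varphi\|^2\big)dt.
\]
The right-hand side also bounds $\|\varphi(0)\|^2$ up to a constant. This follows by averaging the identity $\varphi(0)=S^*(t)\varphi(t)+\int_0^tS^*(s)P\varphi(s)ds$ over $t\in(0,1)$.

\emph{Step 3. Duality.} By Step 2 and the Riesz theorem, for each $x\in H$ there is $(y,u)\in L^2(\R^+;H\times U)$ with
\[
\ip{x}{\varphi(0)}=\int_0^\infty\big(\ip{y}{P\varphi}-\ip{u}{B^*\varphi}\big)dt\quad\text{for }\varphi\in C_c^1([0,\infty);H_1).
\]
Testing with scalar functions times fixed vectors shows that $(y,u)$ is a trajectory from $x$. Thus the cost $\int_0^\infty(\|y\|^2+\|u\|^2)dt$ can be made finite from every initial state. By LQ theory, this implies stabilizability for admissible $B$ (\cite{FLT}, \cite[Proposition 3.9]{LWXY}), and stabilizability by a bounded feedback for bounded $B$ (\cite[Section 6.2]{CZ}).
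\end{proof}

\begin{proposition}\label{p:fb}
If $S(\cdot)$ is quasi-contractive and $[A,B]$ has property {\rm(L)}, then $[A,B]$ is stabilizable.
\end{proposition}

\begin{proof}
\emph{Step 1. There is $c>0$ such that, for all finite families $\varphi_j\in H_1$ and $\Re\lambda_j\ge0$,}
\begin{equation}\label{e:tr}
\sum_j\|\varphi_j\|^2-c\sum_j\|B^*\varphi_j\|^2\le c\|T\|_{\rm tr},\qquad T:=\sum_j\big((\lambda_j-A^*)\varphi_j\big)\otimes\varphi_j .
\end{equation}
On the span $\mathcal E$ of the $\varphi_j$, define
\[
\Phi:=\Big(\sum_j\varphi_j\otimes\varphi_j\Big)^{1/2},\qquad \Lambda:=\Phi^{-1}\Big(\sum_j\lambda_j\varphi_j\otimes\varphi_j\Big)\Phi^{-1}.
\]
Then $\Lambda+\Lambda^*\ge0$, $\|\Phi\|_{\rm HS}^2=\sum\|\varphi_j\|^2$ and $\|B^*\Phi\|_{\rm HS}^2=\sum\|B^*\varphi_j\|^2$. The operator $T$ vanishes on $\mathcal E^\perp$ and equals $(\Phi\Lambda-A^*\Phi)\Phi$ on $\mathcal E$. Write its polar decomposition as $VN^2$, where $N\ge0$ acts on $\mathcal E$ and $\|V\|\le1$. Note that $\|N\|_{\rm HS}^2=\|T\|_{\rm tr}$.

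Put $\Gamma:=N\Phi^{-1}$ and $\Lambda_1:=\Lambda+\Gamma^*\Gamma$. Then
\[
\Phi\Lambda_1-A^*\Phi=(V+I)N\Gamma,\qquad \tfrac{d}{dt}\|e^{-t\Lambda_1}h\|^2\le-2\|\Gamma e^{-t\Lambda_1}h\|^2\quad(h\in\mathcal E).
\]
Hence $e^{-t\Lambda_1}$ is a contraction, and so is $\mathcal O:\mathcal E\to L^2(\R^+;\mathcal E)$, $\mathcal Oh:=\Gamma e^{-\cdot\Lambda_1}h$. Applying \eqref{e:dual} to $\Phi e^{-t\Lambda_1}h$ gives $\Phi=\mathcal Y\mathcal O-F^*\mathcal B$, where
\[
\mathcal Yv:=\int_0^\infty Y(t)^*(V+I)Nv(t)dt,\qquad(\mathcal Bh)(t):=e^{-\alpha t}B^*\Phi e^{-t\Lambda_1}h .
\]
We have
\[
\|\mathcal Y\|_{\rm HS}^2=\int_0^\infty\|Y(t)^*(V+I)N\|_{\rm HS}^2dt\lesssim\|T\|_{\rm tr},\qquad \|\mathcal B\|_{\rm HS}\lesssim\|B^*\Phi\|_{\rm HS}.
\]
This proves \eqref{e:tr}.

\emph{Step 2. A Lyapunov inequality.} The pairs $(T,s)$, where $s$ is the left-hand side of \eqref{e:tr}, form a convex cone in the product of the trace class with $\R$. This cone misses the open convex cone $\{s>c\|T\|_{\rm tr}\}$, which contains $(0,1)$. By the Hahn--Banach theorem, there is $X\in\cL(H)$ with $s\le\Re\operatorname{tr}(XT)$ on the first cone. For families with one element, this reads
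\[
\|\varphi\|^2-c\|B^*\varphi\|^2\le\Re\ip{X(\lambda-A^*)\varphi}{\varphi}\quad\text{for }\Re\lambda\ge0,\ \varphi\in H_1.
\]
In particular, $\Re(\lambda\ip{X\varphi}{\varphi})$ is bounded below on the half-plane, which forces $X=X^*\ge0$.

Put $\Sigma:=X+\omega^{-1}I$, $\gamma:=(2\|\Sigma\|)^{-1}$ and $A_\gamma:=A+\gamma$. Taking $\lambda=0$ and using $\Re\ip{A^*\varphi}{\varphi}\le\frac\omega2\|\varphi\|^2$, we find $\Re\ip{\Sigma A_\gamma^*\varphi}{\varphi}\le c\|B^*\varphi\|^2$. With the invertible operator $W:=(\Sigma/4c)^{1/2}$, this becomes
\begin{equation}\label{e:cay}
\|W(I+A_\gamma^*)\varphi\|^2\le\|W(I-A_\gamma^*)\varphi\|^2+\|B^*\varphi\|^2 .
\end{equation}

\emph{Step 3. The feedback.} By \eqref{e:cay}, the map $(W(I-A_\gamma^*)\varphi,-B^*\varphi)\mapsto W(I+A_\gamma^*)\varphi$ extends to a contraction from $H\times U$ to $H$. Write its adjoint as $h\mapsto(Qh,Dh)$. Then $\|Qh\|^2+\|Dh\|^2\le\|h\|^2$, and
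\begin{equation}\label{e:node}
W(Q-I)h=(\widetilde A+\gamma)W(Q+I)h+BDh\quad\text{for }h\in H.
\end{equation}
If $Qh=-h$, then $Dh=0$, and \eqref{e:node} gives $h=0$. So $G:=(Q-I)(Q+I)^{-1}$ is well defined on the range of $Q+I$. For $w=(Q+I)h$,
\[
(I-G)w=2h,\qquad\Re\ip{Gw}{w}=\|Qh\|^2-\|h\|^2\le-\|Dh\|^2 .
\]
Thus $G$ is m-dissipative and generates a contraction semigroup. Set
\[
A_\dag:=WGW^{-1}-\gamma,\qquad K_\dag:=\tfrac12D(I-G)W^{-1}.
\]
Then $\|S_\dag(t)\|\lesssim e^{-\gamma t}$, and \eqref{e:node} says that $A_\dag=\widetilde A+BK_\dag$ on $D(A_\dag)$. Finally, $\frac d{dt}\|e^{tG}w\|^2\le-2\|K_\dag We^{tG}w\|^2$ for $w\in D(G)$, which gives the $L^2$ bound on the control.
\end{proof}

\section{Proofs of the main theorems}

Replacing $A$ by $A+\beta$, we assume throughout that $\beta=0$; see Remark \ref{r:shift}(ii). We write $E_\varepsilon:=E_\varepsilon^0$ and note that
\begin{equation}\label{e:thick}
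E_{\varepsilon/2}+(-\varepsilon/2,\varepsilon/2)\subset E_\varepsilon .
\end{equation}
By Lemma \ref{l:nec}, stabilizability always implies (HESI)$_0$. Only the converse is at issue.

\begin{lemma}\label{l:lift}
Assume {\rm(HESI)}$_0$ and fix $r>0$. Let $\Re\mu=\omega$, $\Re\lambda\ge0$, $|\lambda-\mu|\le r$ and $R:=(\mu-A^*)^{-1}$. Then, uniformly in $\lambda$ and $\mu$,
\[
\|f\|\lesssim\|(\lambda-A^*)Rf\|+\|B^*Rf\|\quad\text{for }f\in H.
\]
\end{lemma}

\begin{proof}
Write $f=(\lambda-A^*)Rf+(\mu-\lambda)Rf$ and apply \eqref{e:H} to $Rf$.
\end{proof}

We prove Theorem \ref{t:3} first, since the other two theorems use it.

\begin{proof}[Proof of Theorem \ref{t:3}]
We will make many approximate eigenvectors share one input, which also acts strongly on one further approximate eigenvector.

\emph{Step 1. For all $N\in\mathbb N^+$ and $L\ge1$, there are $L$-separated points $t_0,\dots,t_N\in E_{1/L}$ of modulus at least $L$, and a number $D$, such that}
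\begin{equation}\label{e:block}
D/2\le|t_j-t_0|\le D\le4|t_0|^\theta\quad\text{for }1\le j\le N.
\end{equation}
If $\theta=1$, we use only that $E_{1/L}$ is unbounded. Choose $t_1,\dots,t_N$, then $t_0$ with $|t_0|\ge3\max_{j\ge1}|t_j|$, and put $D:=4|t_0|/3$.

If $\theta<1$, the failure of \eqref{e:sparse} gives arbitrarily large $|\xi|$ for which $E_{1/L}\cap[\xi-|\xi|^\theta,\xi+|\xi|^\theta]$ contains $2N$ points that are $L$-separated. We may assume that their moduli are at least $\max\{L,|\xi|/2\}$. Let $D$ be the length of their convex hull. One half of the hull contains $N$ of them. Call these $t_1,\dots,t_N$, and let $t_0$ be the opposite endpoint of the hull.

\emph{Step 2. Construction of $B$.} For $k=1,2,\dots$, apply Step 1 with $N=5^k$ and $L=L_k$. Here $L_k\ge10^{k/\theta}$ is at least twice the modulus of every point chosen earlier. Label all the points as one sequence $(t_n)$. The $k$-th block has index set $J_k=\{m_k\}\cup I_k$, where $t_{m_k}$ plays the role of $t_0$. Its number $D$ is denoted by $D_k$, and $D_k\ge L_k$. Put
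\[
a_n:=1\quad(n\in I_k),\qquad a_{m_k}:=2^{-k}D_k\ge5^k,\qquad\delta_n:=\inf_{m\ne n}|t_n-t_m| .
\]
The distance from $t_n$ to the other blocks is at least $|t_n|/2$. Hence $\delta_n\ge L_k/2$ on $I_k$, and $\delta_{m_k}\ge D_k/8$. Together with \eqref{e:block}, this gives
\begin{equation}\label{e:sums}
\sum_n a_n/\delta_n<\infty,\qquad\sum_na_n|t_n|^{-\theta}<\infty .
\end{equation}
Let $c:=\omega(1+\omega)$. After discarding finitely many blocks, we have $\sum a_n/\delta_n\le1/(8c)$.

For $n\in J_k$, choose $\lambda_n$ with $\Im\lambda_n=t_n$ and $\Re\lambda_n\ge0$, and $\varphi_n\in H_1$ with $\|\varphi_n\|=1$, such that $r_n:=(\lambda_n-A^*)\varphi_n$ has norm less than $1/L_k$. Necessarily $\Re\lambda_n<\omega$. Define
\[
R_n:=(\lambda_n+\omega-A^*)^{-1},\qquad \ell_n(\varphi):=\omega\ip{R_n\varphi}{\varphi_n}.
\]
Clearly $|\ell_n(\varphi)|\le\omega\|\varphi\|$. For $\lambda\in\C$ and $\varphi\in H_1$ we have the identity
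\[
(\lambda_n-\lambda)R_n\varphi=\varphi-\omega R_n\varphi-R_n(\lambda-A^*)\varphi .
\]
It gives
\begin{equation}\label{e:ell}
|\lambda_n-\lambda|\,|\ell_n(\varphi)|\le c\big(\|\varphi\|+\|(\lambda-A^*)\varphi\|\big),\qquad|\ell_n(\varphi_n)-1|\le\|r_n\| .
\end{equation}
Taking $\lambda=0$ and a geometric mean, we find $|\ell_n(\varphi)|\lesssim|t_n|^{-\theta}\|\varphi\|^{1-\theta}\|\varphi\|_1^\theta$. By \eqref{e:sums}, the formula
\[
B^*\varphi:=\Big(\varphi-\sum_n\ell_n(\varphi)\varphi_n,\ \Big(\sum_{n\in J_k}a_n\ell_n(\varphi)\Big)_k\Big)\in H\times\ell^2
\]
therefore defines a control operator of order $\theta$.

\emph{Step 3. Proof of \eqref{e:allC}.} Given $\lambda\in\C$, choose $m$ minimizing $|t_m-\Im\lambda|$. Then $|\lambda_n-\lambda|\ge\delta_n/2$ for $n\ne m$. By \eqref{e:ell},
\[
s:=\sum_{n\ne m}a_n|\ell_n(\varphi)|\le\tfrac14\big(\|\varphi\|+\|(\lambda-A^*)\varphi\|\big).
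\]
Since all $a_n\ge1$, the second component of $B^*$ gives $|\ell_m(\varphi)|\le\|B^*\varphi\|+s$. The first component gives $\|\varphi\|\le\|B^*\varphi\|+|\ell_m(\varphi)|+s$. Hence $\|\varphi\|\le2\|B^*\varphi\|+2s$, and \eqref{e:allC} follows.

\emph{Step 4. The system is not stabilizable.} By \eqref{e:ell}, \eqref{e:sums} and dominated convergence,
\[
s_m:=\sum_{n\ne m}a_n|\ell_n(\varphi_m)|\le2c\sum_{n\ne m}\frac{a_n}{|t_n-t_m|}\to0\quad\text{as }m\to\infty .
\]
Moreover, $\|a_m^{-1}B^*\varphi_m-(0,\mathbf e_k)\|\le2(\|r_m\|+s_m)$ for every $m\in J_k$.

For $n\in I_k$, put $\psi_n:=\varphi_n-a_{m_k}^{-1}\varphi_{m_k}$. As $k\to\infty$, uniformly in $n\in I_k$,
\[
\|\psi_n\|\to1,\qquad B^*\psi_n\to0,\qquad(\lambda_n-A^*)\psi_n=\frac{\lambda_{m_k}-\lambda_n}{a_{m_k}}\varphi_{m_k}+o(1).
\]
For large $k$, the last coefficient has modulus at most $2^{k+1}$.

Suppose that $[A,B]$ is stabilizable. Then \eqref{e:Z} gives $\|Z(\lambda_n)\varphi_{m_k}\|\ge2^{-k-2}$ for large $k$ and all $n\in I_k$. Summing the squares and using Lemma \ref{l:nec}(iii), we get $5^k4^{-k}\lesssim1$, which is false.
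\end{proof}

\begin{proof}[Proof of Theorem \ref{t:1}]
Theorem \ref{t:3} gives (iii)$\Rightarrow$(ii).

\emph{Step 1. (ii)$\Rightarrow$(i).} For $\theta=1$, condition \eqref{e:sparse} means that $|E_\varepsilon|<\infty$. By \eqref{e:thick}, the set $E_{\varepsilon/2}$ is bounded. So for large $r$ the operators $\lambda-A^*$ are uniformly bounded below on the connected set $\Omega:=\{\Re\lambda\ge0,\ |\lambda|\ge r\}$. By a Neumann series argument, $\rho(A^*)\cap\Omega$ is open and closed in $\Omega$. It is nonempty, so it equals $\Omega$. Taking adjoints gives (i).

\emph{Step 2. (i)$\Rightarrow$(iii), with a bounded feedback.} Assume (HESI)$_0$. Put $J:=(\omega-\widetilde A)^{-1}$ and $B_0:=JB\in\cL(U;H)$, so that $B_0^*=B^*(\omega-A^*)^{-1}$. The pair $(A^*,B_0^*)$ satisfies (HESI)$_0$: use (i) for $|\lambda|\ge r$ and Lemma \ref{l:lift} for $|\lambda|<r$.

By Proposition \ref{p:cost}, there is $K_0\in\cL(H;U)$ such that $A_0:=A+B_0K_0$ generates an exponentially stable semigroup. Its restriction to $D(A_0)=D(A)$, with the graph norm, is also an exponentially stable $C_0$-semigroup. Since $J$ maps $H$ isomorphically onto $D(A)$, the same holds for $S_\dag(t):=J^{-1}e^{tA_0}J$ on $H$. For $x\in D(A_\dag)$,
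\[
JA_\dag x=A_0Jx=J(\widetilde Ax+BK_0Jx).
\]
Thus Definition \ref{d:stab} is satisfied with $K_\dag:=K_0J\in\cL(H;U)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:2}]
Necessity is contained in Theorem \ref{t:3}. For sufficiency, assume \eqref{e:sparse} with $\varepsilon\le1$, and let $B$ have order $\theta$ and satisfy (HESI)$_0$. By Proposition \ref{p:fb}, it is enough to prove (L).

\emph{Step 1. Counting the resonances.} Let $(\xi_n)$ be a maximal $1$-separated subset of $E_{\varepsilon/2}$, possibly finite or empty. Put $d_n:=\omega+|\xi_n|^\theta$. We claim that
\begin{equation}\label{e:count}
\sup_{t\in\R}\sum_n\frac{d_n^2}{d_n^2+(\xi_n-t)^2}<\infty,\qquad\sum_n(1+|\xi_n|)^{2\theta-2}<\infty .
\end{equation}
Let $g(\xi):=\operatorname{sgn}(\xi)|\xi|^{1-\theta}$. Away from the origin, the preimage under $g$ of a unit interval is covered by a bounded number of the intervals in \eqref{e:sparse}. By \eqref{e:thick}, the intervals $(\xi_n-\varepsilon/2,\xi_n+\varepsilon/2)$ are disjoint subsets of $E_\varepsilon$. Hence the number of points $g(\xi_n)$ in a unit interval is uniformly bounded, and
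\[
\sup_{t\in\R}\sum_n\big(1+|g(\xi_n)-g(t)|^2\big)^{-1}<\infty .
\]
Taking $t=0$ gives the second claim. For the first, we use the inequality
\[
|\xi-t|\ge\tfrac12|\xi|^\theta|g(\xi)-g(t)|,
\]
which is checked by treating equal and opposite signs separately. It suffices because $d_n\lesssim|\xi_n|^\theta$ for all but at most two indices.

\emph{Step 2. A bounded substitute for $B^*$.} Put
\[
\lambda_n:=\omega+\ii\xi_n,\qquad R_n:=(\lambda_n-A^*)^{-1},\qquad G_n:=B^*R_n,
\]
\[
V_n:=(I+G_nG_n^*)^{-1/2},\qquad C_n:=V_nG_n .
\]
Both $V_n$ and $C_n$ are contractions. We show that $\mathbf Cf:=(C_nf)_n$ is bounded from $H$ to $\ell^2(U)$.

Let $f_n:=(d_n+\ii\xi_n-A^*)^{-1}f$. By Sz.-Nagy's theorem \cite[Chapter I]{SNF}, the contraction semigroup $e^{-\omega t/2}S^*(t)$ is the compression of a unitary group. The spectral theorem for that group and \eqref{e:count} give
\[
\sum_nd_n^2\|f_n\|^2\le\|f\|^2\sup_{t\in\R}\sum_n\frac{d_n^2}{(d_n-\omega/2)^2+(\xi_n-t)^2}\lesssim\|f\|^2 .
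\]
With $\rho_n:=1+|\xi_n|$, we have $\|f_n\|_1\lesssim\rho_n\|f_n\|+\|f\|$. Since $B$ has order $\theta$,
\[
\|B^*f_n\|\lesssim\rho_n^\theta\|f_n\|+\rho_n^{\theta-1}\|f_n\|_1\lesssim d_n\|f_n\|+\rho_n^{\theta-1}\|f\| .
\]
Finally, $f=(\lambda_n-A^*)f_n+|\xi_n|^\theta f_n$, so $C_nf=V_nB^*f_n+|\xi_n|^\theta C_nf_n$. The last two displays and \eqref{e:count} now give $\sum\|C_nf\|^2\lesssim\|f\|^2$.

\emph{Step 3. The pair $(A^*,\mathbf C)$ satisfies {\rm(HESI)}$_0$.} Let $\Re\lambda\ge0$ and $\varphi\in H_1$. If $\Re\lambda\ge\omega$ or $\Im\lambda\notin E_{\varepsilon/2}$, then already $\|\varphi\|\lesssim\|(\lambda-A^*)\varphi\|$.

Otherwise $|\lambda-\lambda_n|\le\omega+1$ for some $n$, and $\|(\lambda-A^*)R_n\|\le\omega+2$. Split $\varphi=f+h$ along the spectral subspaces of $G_n^*G_n$ for $[0,1]$ and $(1,\infty)$. Since $C_n^*C_n=G_n^*G_n(I+G_n^*G_n)^{-1}$,
\[
\|G_nf\|^2+\|h\|^2\le2\|C_n\varphi\|^2 .
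\]
Lemma \ref{l:lift}, applied to $f$, now gives
\[
\|\varphi\|\lesssim\|(\lambda-A^*)R_n\varphi\|+\|G_nf\|+\|h\|\lesssim\|(\lambda-A^*)\varphi\|+\|C_n\varphi\| .
\]

\emph{Step 4. An extended system.} On $H\times\ell^2(U)$, consider
\begin{equation}\label{e:ext}
w'=Aw+\mathbf C^*v,\qquad q_n'=\overline{\lambda_n}q_n-v_n,
\end{equation}
with control $v(t)\in\ell^2(U)$. Its control operator is bounded, and its inequality \eqref{e:H} reads
\[
\|\varphi\|+\|\psi\|\lesssim\|(\lambda-A^*)\varphi\|+\big\|((\lambda-\lambda_n)\psi_n)_n\big\|+\|\mathbf C\varphi-\psi\| .
\]
If $0\le\Re\lambda\le\omega-1$, the second term bounds $\psi$. The third then bounds $\mathbf C\varphi$, and Step 3 bounds $\varphi$. If $\Re\lambda\ge\omega-1$, the first term bounds $\varphi$, and the third then bounds $\psi$.

So Proposition \ref{p:cost} provides a bounded stabilizing feedback for \eqref{e:ext}. Let $(w,q)$ be the closed-loop solution from $(x,0)$, and $v$ its control. These functions are continuous, linear in $x$, and satisfy, for some $\alpha>0$,
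\[
\|w(t)\|+\|q(t)\|+\|v(t)\|\lesssim e^{-2\alpha t}\|x\| .
\]

\emph{Step 5. Return to $[A,B]$.} Define
\[
y:=w+\mathbf C^*q,\qquad u:=\sum_nV_nq_n .
\]
Since $q_n(0)=0$, the Laplace transforms satisfy $\widehat q_n(\lambda)=\widehat v_n(\lambda)/(\overline{\lambda_n}-\lambda)$ on the line $\Re\lambda=-\alpha$. The sum $\sum_n|\overline{\lambda_n}-\lambda|^{-2}$ is bounded on this line. By the Cauchy--Schwarz inequality and Plancherel's theorem, the series for $e^{\alpha\cdot}u$ converges in $L^2(\R^+;U)$, and
\[
\|e^{\alpha\cdot}u\|_{L^2}\lesssim\|e^{\alpha\cdot}v\|_{L^2}\lesssim\|x\| .
\]
For $\varphi\in H_1$ we have $\lambda_nC_n\varphi=C_nA^*\varphi+V_nB^*\varphi$. Hence
\begin{align*}
\tfrac d{dt}\ip{q_n}{C_n\varphi}&=\ip{q_n}{C_nA^*\varphi}+\ip{V_nq_n}{B^*\varphi}-\ip{v_n}{C_n\varphi},\\
\tfrac d{dt}\ip{w}{\varphi}&=\ip{w}{A^*\varphi}+\ip{v}{\mathbf C\varphi}.
\end{align*}
Integrating in time and summing shows that $(y,u)$ is a trajectory from $x$. By Step 2, $y$ is continuous in $H$ and $\|y(t)\|\lesssim e^{-\alpha t}\|x\|$. Thus (L) holds.
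\end{proof}

\section{Applications}

\subsection{Fractional heat equation with pointwise controls}
Let $1/2<s<1$ and $h>0$. On $H=L^2(\R)$, with $U=\ell^2(\mathbb Z)$, consider
\begin{equation}\label{e:heat}
y_t+(-\partial_x^2)^{s/2}y=\sum_{j\in\mathbb Z}u_j(t)\delta_{jh}.
\end{equation}
Here $H_1=H^s(\R)$ and $B^*\varphi=(\varphi(jh))_j$, so $(A_2)$ holds. The operator $B$ is not admissible: if $\widehat\varphi=\mathbf 1_{[0,\rho]}$ with $\rho\ge1$, then $\int_0^1|(S^*(t)\varphi)(0)|^2dt\gtrsim\rho^{1-s}\|\varphi\|^2$.

\begin{proposition}
System \eqref{e:heat} is $\beta$-stabilizable if and only if $\beta<(\pi/h)^s$. In that case the feedback can be taken bounded.
\end{proposition}

\begin{proof}
Theorem \ref{t:1} applies for every $\beta$, so we only have to examine \eqref{e:H}. For $|\kappa|\le\pi/h$, put $\kappa_m:=\kappa+2\pi m/h$. By Poisson summation, $\|B^*\varphi\|^2$ is a constant multiple of $\int_{-\pi/h}^{\pi/h}|\sum_m\widehat\varphi(\kappa_m)|^2d\kappa$.

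Let $\beta<(\pi/h)^s$, $\Re\lambda\ge-\beta$ and $r:=(\lambda-A^*)\varphi$. For $m\ne0$ we have $|\lambda+|\kappa_m|^s|\gtrsim|m|^s$. Since $s>1/2$,
\[
\Big(\sum_{m\ne0}|\widehat\varphi(\kappa_m)|\Big)^2\lesssim\sum_m|\widehat r(\kappa_m)|^2 .
\]
Also $|\widehat\varphi(\kappa_0)|\le|\sum_m\widehat\varphi(\kappa_m)|+\sum_{m\ne0}|\widehat\varphi(\kappa_m)|$. Integration in $\kappa$ gives \eqref{e:H}.

If $\beta\ge(\pi/h)^s$, take $\lambda=-(\pi/h)^s$ and $\varphi(x)=\sin(\pi x/h)\zeta(x/R)$ with $0\ne\zeta\in C_c^\infty(\R)$. Then $B^*\varphi=0$, while $\|(\lambda-A^*)\varphi\|/\|\varphi\|\to0$ as $R\to\infty$. So \eqref{e:H} fails.
\end{proof}

\subsection{Dispersive equations}\label{s:disp}
If $A$ is skew-adjoint, then for every $\beta$ the set $E_\varepsilon^\beta$ is the $\varepsilon$-neighborhood of $\{\xi:\ii\xi\in\sigma(A^*)\}$. Multiplicities play no role.

\begin{proposition}\label{p:disp}
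Let $0<\theta\le1$ and $\beta\ge0$, and take $L^2$ as the state space.
\begin{enumerate}
\item[(i)] For $A=\ii(-\partial_x^2)^{a/2}$ on $\R/2\pi\mathbb Z$, with $a\ge1$, property $\mathcal C(\theta,\beta)$ holds if and only if $\theta\le1-1/a$.
\item[(ii)] For $A=\ii\Delta$ on the unit sphere $\mathbb S^d$, it holds if and only if $\theta\le1/2$.
\item[(iii)] For $A=\ii\Delta$ on $(\R/2\pi\mathbb Z)^d$, with $d\ge2$, it fails.
\end{enumerate}
\end{proposition}

\begin{proof}
We check \eqref{e:sparse} and apply Theorems \ref{t:1} and \ref{t:2}. In (i), the number of integers $n\ge0$ with $|n^a-\xi|\le\xi^\theta$ stays bounded as $\xi\to\infty$ exactly when $\theta\le1-1/a$. In (ii), the distinct eigenvalues $n(n+d-1)$ of $-\Delta$ give the same count as $a=2$. In (iii), the interval $[n^2,n^2+n^{2\theta}]$ contains the integer eigenvalues $n^2+m^2$ for all $0\le m\le n^\theta$.
\end{proof}

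For a scalar control of critical order, the criterion becomes explicit.

\begin{proposition}
Let $a\ge3/2$, and assume that $\sum_{n\le N}|b_n|^2\lesssim N^{2a-2}$. For the system $y_n'=\ii n^ay_n+b_nu$ on $\ell^2(\mathbb N^+)$, stabilizability and rapid stabilizability are both equivalent to $\inf_n|b_n|>0$.
\end{proposition}

\begin{proof}
Put $\theta:=1-1/a$. A dyadic decomposition gives
\[
|B^*\varphi|\lesssim\sum_{j\ge0}2^{ja\theta}\min\{\|\varphi\|,2^{-ja}\|\varphi\|_1\}\lesssim\|\varphi\|^{1-\theta}\|\varphi\|_1^\theta .
\]
As in Proposition \ref{p:disp}, $A$ is $(\theta,\beta)$-sparse for all $\beta$. Testing \eqref{e:H} with $\mathbf e_n$ shows that $\inf|b_n|>0$ is necessary.

Conversely, given $\lambda\in\C$, choose $n$ minimizing $|\lambda+\ii n^a|$, and put $r:=(\lambda-A^*)\varphi$. For $m\ne n$ we have $|\varphi_m|\le2|r_m|/|m^a-n^a|$. Since $|m^a-n^a|\ge\max\{m,n\}^{a-1}|m-n|$, splitting at $m=2n$ gives $\sum_{m\ne n}|b_m|^2|m^a-n^a|^{-2}\lesssim1$. Hence $|b_n\varphi_n|\lesssim|B^*\varphi|+\|r\|$. So (HESI) holds, and Corollary \ref{c:rapid} applies.
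\end{proof}

This covers $1\lesssim|b_n|\lesssim n^\gamma$ with $\gamma\le a-3/2$. For $a\ge2$, that is a larger range than the condition $\gamma<(a-1)/2$ of \cite[Theorem 3.1]{HL}. That paper also constructs an equivalence with a shifted system and treats other sequences $(b_n)$, which we do not.

\section{Appendix}

\begin{proposition}\label{p:app}
For each $\theta\in(0,1)$, there is a bounded $C_0$-semigroup on a Hilbert space whose generator is $(\theta,0)$-sparse but does not have property $\mathcal C(\theta,0)$.
\end{proposition}

\begin{proof}
\emph{Step 1. The generator.} The functions $|\tau|^{-1/4}e^{\ii n\tau}$, $n=0,1,-1,2,\dots$, form a Schauder basis of $X:=L^2(-\pi,\pi)$ \cite{Babenko}. Let $(f_j)_{j\ge1}$ be this basis, normalized. For $x(\tau):=|\tau|^{-1/4}$ we have $\sum_j|\ip{x}{f_j}|^2=\infty$, because $|\tau|^{-1/2}\notin X$.

Put $d_1:=2$, $\mu_j:=d_j^{2/\theta}$, $d_{j+1}:=2\mu_j$ and $z_j:=\ii\mu_j-d_j$. The sequence $(e^{t(z_j+1)})_j$ has bounded variation, uniformly in $t\ge0$. Indeed, its terms differ from $1$ by at most $2t\mu_j$ when $t\mu_j\le1$, and have modulus at most $e^{-td_j/2}$ when $td_j\ge1$. At most one index satisfies neither condition.

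By Abel summation, $S_2(t)f_j:=e^{tz_j}f_j$ defines a $C_0$-semigroup with $\|S_2(t)\|\lesssim e^{-t}$. Let $A_2$ be its generator, and set $A:=\operatorname{diag}(\ii\mu_j)\oplus A_2$ on $\ell^2\times X$. For small $\varepsilon$, the set $E^0_\varepsilon$ lies within $\varepsilon$ of the lacunary set $\{-\mu_j\}$. So $A$ is $(\theta,0)$-sparse.

\emph{Step 2. The control operator.} Define $B^*(p,\varphi):=(p_j+d_j\ip{\varphi}{f_j})_j\in\ell^2$. We have
\begin{equation}\label{e:app}
\ip{(\lambda-A_2^*)\varphi}{f_j}=(\lambda-\overline{z_j})\ip{\varphi}{f_j}.
\end{equation}
With $\lambda=0$, this gives $d_j|\ip{\varphi}{f_j}|\lesssim d_j^{-1}\|\varphi\|^{1-\theta}\|\varphi\|_1^\theta$. So $B$ has order $\theta$.

For $\Re\lambda\ge0$, identity \eqref{e:app} gives $d_j|\ip{\varphi}{f_j}|\le\|(\lambda-A_2^*)\varphi\|$. The residual $(\lambda-A^*)(p,\varphi)$ bounds $\varphi$, and it bounds $p$ apart from the coordinate $p_j$ for which $|\lambda+\ii\mu_j|$ is least. That coordinate is at most $\|B^*(p,\varphi)\|+\|(\lambda-A_2^*)\varphi\|$. Thus (HESI)$_0$ holds.

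\emph{Step 3. The system is not stabilizable.} Put
\[
\lambda_j:=-\ii\mu_j,\qquad\psi_j:=\big(-\ip{x}{f_j}\mathbf e_j,\ (\lambda_j-A_2^*)^{-1}x\big).
\]
Then $(\lambda_j-A^*)\psi_j=(0,x)$. By \eqref{e:app}, the $j$-th coordinate of $B^*\psi_j$ vanishes. Since $d_k\le\mu_k^{1/2}$,
\[
\|B^*\psi_j\|\le\|x\|\sum_{k\ne j}\frac{d_k}{|\mu_k-\mu_j|}\lesssim\mu_j^{-1/2}.
\]
If $[A,B]$ were stabilizable, \eqref{e:Z} would give $|\ip{x}{f_j}|\le\|Z(\lambda_j)(0,x)\|+C\mu_j^{-1/2}$. By Lemma \ref{l:nec}(iii), the right-hand side is square summable. This contradicts the choice of $x$.
\end{proof}

\end{document}
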